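# Single-Peaked Consistency for Weak Orders in Optimal Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Fitzsimmons showed that single-peaked consistency for weak orders is in P by a transformation to the consecutive ones problem. For $n$ voters and $m$ candidates this takes time $O(nm^2)$. We give optimal algorithms for his three variants: existentially single-peaked, single-plateaued, and single-peaked preferences. Voters may omit their last-ranked candidates, and $N\le nm$ denotes the total length of the ballots. If the ballots are sorted, we decide consistency and find a representation of all consistent axes in time $O(m+N)$. If they are unsorted and accessible only through comparisons, we do the same in time $O(N+m\log m)$. A matching lower bound holds for deterministic comparison algorithms on two or more complete ballots. For the existential variant, both upper bounds extend to preferences single-peaked on a circle, and the bound for sorted ballots extends to trees.

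## 1 Introduction

Single-peaked preferences, introduced by Black [1, 2], describe an electorate that agrees on a left-to-right ordering of the candidates, called an axis. Many voting problems become easier once an axis is known, so it is important to be able to find one quickly. Real ballots complicate this task. They contain ties, they often mention only a few of the candidates, and they may arrive as scores or as answers to pairwise questions.

For total orders, Bartholdi and Trick [3] found an axis by solving a consecutive ones problem. Doignon and Falmagne [7] and Escoffier et al. [8] gave faster algorithms, the latter running in time $O(nm)$. Lackner [14] introduced an existential model for incomplete preferences. Fitzsimmons [9] then showed that consistency for weak orders is in P, in this model and in two models due to Black.

The best bound that we have found stated for general weak orders is the $O(nm^2)$ of Fitzsimmons and Lackner [10]. They obtain $O(nm)$ when the profile contains an implicitly specified total order. The bound $O(nm^2)$ is also the one known for weak orders on a circle [18], and on a tree it is the bound for Trick's algorithm for total orders [19, 22].

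For an axis, there is a stronger benchmark. The axes that fit one weak order are described by a PQ-tree, and Booth [4] showed how to intersect two PQ-trees in linear time. This gives $O(nm)$ for sorted ballots, and we do not claim that bound as our contribution. However, it spends time $\Theta(m)$ on each ballot, however short. For example, suppose that $m$ voters each rank their best $\sqrt m$ candidates. The input has size $m^{3/2}$, while repeated intersection and the sparse consecutive ones algorithm both take time $\Theta(m^2)$. For complete ballots given as scores, sorting them first costs $\Theta(nm\log m)$ comparisons.

We remove both losses. Let $N$ be the total length of the ballots.

- For sorted ballots, all three consistency problems of [9] can be solved in time $O(m+N)$, including a PQ-tree of all consistent axes (Theorems 12 and 17).
- For unsorted ballots, the same can be done in time $O(N+m\log m)$ (Theorems 15 and 17). This is optimal for deterministic comparison algorithms on complete ballots with $n\ge2$ (Theorem 18). Conitzer [6] showed that single-peaked *total* orders can be elicited with $O(m)$ comparisons each once one vote is known. With ties, there need not be any vote that reveals much about the axis.
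- For the existential variant, the bound for sorted ballots also holds on trees (Theorem 7), and both bounds hold on circles (Theorem 19).

Our algorithm for sorted ballots follows the partition refinement approach of Habib et al. [11] to the consecutive ones problem. What we add is a way to run it on chains of nested sets while reading only the differences between successive sets. For unsorted ballots, we sort each new ballot with the help of the axes that are still possible, and we charge the work to the axes that the ballot rules out.

Section 2 gives the definitions and the facts about PQ-trees that we use. Section 3 contains the results, and Section 4 concludes.

## 2 Preliminaries

Let $C$ be a set of $m$ candidates. A *weak order* is a complete and transitive relation on $C$. We write $>$ for strict preference and $\sim$ for indifference. A *profile* $V$ consists of $n$ weak orders, also called voters.

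The *ballot* of $v$ lists a nonempty set $L_v\subseteq C$. The unlisted candidates, if there are any, are tied with each other and are strictly below all listed candidates. Every weak order can be given in this way, since $L_v=C$ is allowed. Put $N=\sum_v|L_v|$. We consider two input formats.

- A *sorted* ballot gives the indifference classes $B_{v,1},\dots,B_{v,k_v}$ of $L_v$, best first.
- An *unsorted* ballot gives $L_v$ in arbitrary order. For $a,b\in L_v$, a unit-time comparison tells us whether $a>b$, $a\sim b$, or $b>a$.

All of our algorithms are deterministic and run on a random access machine. Logarithms are to base two.

The *upper sets* of $v$ are $S_{v,j}=B_{v,1}\cup\dots\cup B_{v,j}$ for $1\le j\le k_v$. We treat upper sets of different voters as different objects. There are at most $N$ upper sets, but their total size can be of order $mN$.

### 2.1 Variants of Single-Peakedness

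An *axis* is a total ordering of $C$.

**Definition 1.** Let $v$ be a weak order and $A$ an axis.

1. $v$ is *$\exists$-single-peaked* with respect to $A$ if its most preferred candidates form an interval of $A$, and its preference never increases as we move away from that interval in either direction.
2. $v$ is *single-plateaued* with respect to $A$ if, in addition, its preference strictly decreases at each such move.
3. $v$ is *single-peaked* with respect to $A$ if, in addition, it has only one most preferred candidate.

A profile has one of these properties with respect to $A$ if all its voters do.

Each variant has a consistency problem.

**Given:** A set $C$ of candidates and the ballots of a profile $V$.

**Question:** Is there an axis with respect to which $V$ has the property?

A *v-valley* of $v$ is a triple $a,b,c$ such that $b$ is between $a$ and $c$ on the axis, and $v$ has $a>b$ and $c>b$.

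**Lemma 2** ([9, 14]). *The following are equivalent: $V$ is $\exists$-single-peaked with respect to $A$; no voter has a v-valley with respect to $A$; every upper set is an interval of $A$.*

We call such an axis *valid*. More generally, a graph on $C$ *supports* $V$ if every upper set induces a connected subgraph. The profile is *$\exists$-single-peaked on a tree*, or *on a circle*, if some tree, or some cycle, on $C$ supports it.

### 2.2 Consecutive Ones and PQ-Trees

A family of sets has the *consecutive ones property* if some ordering of its ground set makes every member an interval. All such orderings are then represented by a *PQ-tree* [5]. Its leaves are the elements of the ground set, and its internal nodes are of two kinds. A *P-node* has at least two children, which may be permuted freely. A *Q-node* has at least three children, whose order may only be reversed.

The tree represents the leaf orders that these rearrangements produce. Different rearrangements give different orderings, and the set of orderings determines the tree up to rearrangement. We identify a node with its set of leaves, and we write $|T|$ for the number of orderings that $T$ represents.

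Two sets *overlap* if they intersect and neither contains the other. An *overlap component* of a family is a connected component under this relation. It is *nontrivial* if it has at least two members. Its *atoms* are the maximal subsets of its union whose elements lie in exactly the same members of the component. We use two known results.

**Fact 3** (see McConnell [15]). *Let a family of nonempty sets have the consecutive ones property. The nodes of its PQ-tree are the ground set, the singletons, the union of each overlap component, and the atoms of each nontrivial component. The Q-nodes are exactly the unions of the nontrivial components, and their children are the atoms.*

**Fact 4** (Booth [4]; see also [12, Section 2.1]). *Given two PQ-trees on the same $q$ leaves, in time $O(q)$ one can compute the PQ-tree of the orderings that both represent, or find that there are none.*

## 3 Results

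We begin with trees, since a supporting tree is the data structure from which we compute an axis. We then treat the existential variant for sorted and for unsorted ballots. The other variants and the circle follow by transformations of linear size.

### 3.1 Consistency on a Tree

In this section and the next, ballots are sorted. In time $O(m+N)$ we compute the size of each upper set and, for each candidate $c$, the list of pairs $(v,j)$ with $c\in B_{v,j}$.

The following construction is a form of lexicographic breadth-first search [11, 20]. Its choice of parents is like that of Tarjan and Yannakakis [21].

**Construction 5.** Maintain an ordered partition of the unselected candidates, initially with the single part $C$. Initially no upper set is *open*. Step $i$, for $i=1,\dots,m$, is as follows.

1. Select a candidate $c_i$ from the first part and remove it from the partition.
2. For each voter that lists $c_i$, open those of its upper sets that contain $c_i$ and are not yet open, *largest first*. Opening $S$ replaces every part $K$ by $K\cap S$ followed by $K\setminus S$.

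Empty parts are discarded. Let $f(S)$ be the step at which $S$ is opened, so $f(S)=\min\{i:c_i\in S\}$. Let $\lambda_i(c)$ be the family of upper sets that contain $c$ and are open at the start of step $i$. For $i\ge2$, put
$$p(i)=\max\{f(S):S\in\lambda_i(c_i)\},$$
with $p(i)=1$ if this family is empty. Output the tree $H$ in which the parent of $c_i$ is $c_{p(i)}$.

**Observation 6.** *If $k\ge i$ and $\lambda_i(c_i)\subseteq\lambda_i(c_k)$, then $\lambda_i(c_i)=\lambda_i(c_{i+1})=\dots=\lambda_i(c_k)$.*

**Proof.** Candidates in the same part lie in the same open sets. If $a$ is in an earlier part than $b$, then some open set contains $a$ but not $b$. So $c_k$ is in the first part at the start of step $i$. Parts are only ever split in place, so the whole first part is selected before any other remaining candidate. Hence it contains $c_i,\dots,c_k$. ∎

**Theorem 7.** *For sorted ballots, in time $O(m+N)$ one can decide whether $V$ is $\exists$-single-peaked on a tree. If it is, then the tree $H$ of Construction 5 supports $V$ and is found within this time.*

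**Proof.** Suppose that some tree supports $V$, and let $W_i=\{c_1,\dots,c_i\}$. We show by induction on $i$ that some supporting tree has all of $W_1,\dots,W_i$ connected. This is trivial for $i=1$.

Let $G$ be such a tree for $i-1$. Let $wd$ be the first edge of the path in $G$ from $W_{i-1}$ to $c_i$, where $w\in W_{i-1}$ and $d\notin W_{i-1}$. Each set in $\lambda_i(c_i)$ is connected and meets $W_{i-1}$, so it contains this path. Thus $\lambda_i(c_i)\subseteq\lambda_i(d)$, and Observation 6 gives equality.

Replace the edge $wd$ by $wc_i$. The result is a tree in which $W_1,\dots,W_i$ are connected. An upper set that contains both $w$ and $d$ belongs to $\lambda_i(d)$, so it contains $c_i$ and remains connected. No other upper set loses an edge. This completes the induction.

Root the final tree at $c_1$. Indices increase along downward paths, so each upper set $S$ is a subtree with top vertex $c_{f(S)}$. Each $S\in\lambda_i(c_i)$ contains the path from $c_i$ up to $c_{f(S)}$. The lowest of these top vertices is $c_{p(i)}$, which therefore belongs to every set in $\lambda_i(c_i)$. So for every upper set $S$, each member other than $c_{f(S)}$ has its $H$-parent in $S$. Hence $H$ supports $V$.

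*Running time.* Store the partition and its parts as doubly linked lists, with a pointer from each candidate to its part. To open $S_{v,k_v}=L_v$, move its unselected members into new parts immediately *before* their old parts. This takes time $O(|L_v|)$.

When $S_{v,j}$ is opened for $j<k_v$, the set $S_{v,j+1}$ is already open, so every part is inside it or disjoint from it. It therefore suffices to move the unselected members of $B_{v,j+1}$ into new parts immediately *after* their old parts. This takes time $O(|B_{v,j+1}|)$. The total for voter $v$ is $O(|L_v|)$.

The open sets of $v$ are always its largest ones, so we record only the least open index $o_v$, if there is one. Suppose that $c_i\in B_{v,j}$. Among the sets of $v$ in $\lambda_i(c_i)$, the value of $f$ is greatest for the one with index $\max(j,o_v)$, where $o_v$ is taken at the start of step $i$. So computing $p(i)$ costs constant time per voter that lists $c_i$.

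It remains to test whether $H$ supports $V$. For each edge $e$ of $H$ we build a list $\Lambda(e)$. It contains a pair $(v,j)$ for each voter $v$ that lists both ends of $e$, where $j$ is least with $e\subseteq S_{v,j}$. To produce the pairs for $v$, write its class indices into a scratch array indexed by $C$, inspect the parent of each member of $L_v$, and erase the entries again. This takes time $O(|L_v|)$. Prefix sums now give the number of edges inside each $S_{v,j}$, and the set is connected exactly when this number is $|S_{v,j}|-1$. ∎

### 3.2 Existentially Single-Peaked Consistency

A valid axis is a supporting path. So we first apply Theorem 7, and we reject if $H$ does not support $V$. We keep $H$, the lists $\Lambda(e)$, and the selection order $c_1,\dots,c_m$.

Call a nonempty set $K\subseteq C$ a *module* if every upper set contains $K$, is contained in $K$, or is disjoint from $K$. Call an ordering of $K$ *good* if every upper set contained in $K$ is an interval of it. The next lemma is the counterpart of the end-clique property used in [11].

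**Lemma 8.** *Suppose that $V$ has a valid axis. Then every module $K$ has a good ordering that ends with its last-selected member $z$.*

**Proof.** We use induction on $|K|$. The case $|K|=1$ is trivial. Otherwise, restrict a valid axis to $K$ to obtain a good ordering $A$. By reversing $A$ if necessary, assume that the first-selected member of $K$ is to the left of $z$. If $A$ ends with $z$, we are done.

If it does not, let $c_i$ be the earliest-selected candidate to the right of $z$ in $A$. Let $W$ consist of the members of $K$ selected before step $i$, and let $U=K\setminus W$. Then $W$ is nonempty and lies to the left of $z$. The set $U$ contains $z$ and everything to its right.

We claim that $U$ is a module. A set in $\lambda_i(c_i)$ either contains $K$, or is an interval of $A$ that contains $c_i$ and a member of $W$. In both cases it contains $z$. By Observation 6, $\lambda_i$ is constant on $U$. So every set that is open at the start of step $i$ contains $U$ or is disjoint from it. Any other upper set is disjoint from $W$, and so does not contain $K$. If it meets $U$, it is therefore contained in $K$, and hence in $U$. This proves the claim.

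By induction, $U$ has a good ordering $A_U$ that ends with $z$. Order $K$ by listing $W$ as in $A$ and then appending $A_U$. Let $S\subseteq K$ be an upper set. If $S\subseteq U$ or $S\subseteq W$, then $S$ is an interval of the new ordering. Otherwise $S\supseteq U$, so $S$ contains the last element of $A$ and is a final segment of $A$. Then $S\cap W$ is a final segment of $W$, and $S$ is a final segment of the new ordering. ∎

**Construction 9.** Maintain a new ordered partition $\Pi$ of $C$, initially with one part. An upper set is *split* if it meets at least two parts. Initially no upper set is *finished*. Apply the following rules until neither applies, always preferring Rule 1 and discarding empty parts.

*Rule 1.* Suppose that some voter has a split, unfinished upper set. Let $S$ be the *largest* unfinished upper set of that voter, which is also split. Let $K$ and $K'$ be the first and last parts that meet $S$. Reject if some part between them is not contained in $S$. Otherwise replace $K$ by $(K\setminus S,\ K\cap S)$ and $K'$ by $(K'\cap S,\ K'\setminus S)$, and declare $S$ finished.

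*Rule 2.* Let $z$ be the last-selected candidate that is not alone in its part $K$. Replace $K$ by $(K\setminus\{z\},\ \{z\})$.

At the end all parts are singletons. Output their order.

**Example 10.** Let $C=\{a,b,c,d,e\}$, with ballots $(b\sim c>d)$, $(c>b>a)$, and $(d\sim e)$. Construction 5 can select $c,b,d,a,e$, and then $H$ has edges $cb,cd,ca,de$. Omitting the applications of Rule 1 that do not change $\Pi$, Construction 9 gives
$$abcde\ \to\ abcd\,|\,e\ \to\ abc\,|\,d\,|\,e\ \to\ a\,|\,bc\,|\,d\,|\,e\ \to\ a\,|\,c\,|\,b\,|\,d\,|\,e.$$
The first and last changes use Rule 2. The other two use Rule 1, with $\{d,e\}$ and $\{b,c,d\}$.

To pass from one axis to all axes we use the following lemma. McConnell and de Montgolfier [16] treat this task, and we include a proof of the form that we need.

**Lemma 11.** *Given $k$ intervals of an axis by their endpoints, the PQ-tree of this family can be built in time $O(m+k)$.*

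**Proof.** Write the intervals as half-open ranges $[l,r)$ and remove duplicates by radix sort. Give each interval an opening bracket at $l$ and a closing bracket at $r$. Radix sort the brackets by position. At equal positions, put closing brackets first, and let longer intervals open earlier and close later. Two intervals then overlap exactly when their brackets alternate.

Scan the brackets with a stack of groups of intervals. Each group stores its earliest opening bracket and its number of unclosed members. An opening bracket pushes a new group. When an interval $J$ closes, merge the top two groups for as long as the top group began after $J$ did. Then decrease the count of the top group, and pop it if the count is zero.

Every group above that of $J$ has an unclosed member that opened after $J$, and this member overlaps $J$. Conversely, an interval that overlaps $J$ and opens after it lies in or above the group of $J$ when $J$ closes. So the popped groups are the overlap components, and there are at most $k$ merges.

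By Fact 3, the atoms of a nontrivial component are intervals. They are therefore the ranges between its consecutive distinct endpoints, and one more radix sort finds them for all components. Fact 3 now gives all nodes and their types as $O(m+k)$ ranges, any two of which are nested or disjoint. After removing duplicates, a bracket scan links them into a tree. ∎

**Theorem 12.** *For sorted ballots, $\exists$-single-peaked consistency can be decided in time $O(m+N)$. If the profile is consistent, the PQ-tree of all valid axes is found within the same time.*

**Proof.** In Construction 9, a finished set is a union of consecutive parts, and it remains so. If the construction does not reject, then at the end every upper set is finished or is a singleton. So the output is valid.

Conversely, suppose that a valid axis exists. We show that at all times some valid axis $A$ refines $\Pi$.

In Rule 1, $S$ is an interval of $A$ that meets $K$ and $K'$. So it consists of a final segment of $K$, all parts between $K$ and $K'$, and an initial segment of $K'$. Thus the rule does not reject, and $A$ refines the new partition.

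When Rule 2 is applied, every upper set is a union of parts or lies inside one part. So $K$ is a module, and it is an interval of $A$. Reorder this interval as in Lemma 8. The resulting axis is valid and refines the new partition. This proves correctness.

*Applying the rules.* Store $C$ in an array in which the parts occupy consecutive ranges, in order. Each candidate records its position and its part. Each part and each finished set records its range. A given proper subset $D$ of a part can be *detached* in time $O(|D|)$: swap its members to the required end of the part and give them a new part record. The ranges of finished sets do not change.

Rule 2 detaches one candidate. That candidate is found by a pointer that moves down through $c_m,\dots,c_1$ once during the whole computation. For Rule 1 with $S=S_{v,j}$ there are two cases.

- If $j=k_v$, scan $S=L_v$ to find its leftmost and rightmost members, and hence $K$ and $K'$. The sets to detach are $K\cap S$ and $K'\cap S$. This takes time $O(|L_v|)$.
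- If $j<k_v$, then $S_{v,j+1}$ is finished. Mark the members of $B=B_{v,j+1}$. Walk inward from both ends of the range of $S_{v,j+1}$ until an unmarked candidate is reached. This finds the leftmost and rightmost members of $S$, and hence $K$ and $K'$. Both parts lie inside $S_{v,j+1}$. So the sets to detach are $K\setminus S=K\cap B$ and $K'\setminus S=K'\cap B$. This takes time $O(|B|)$.

We skip a detachment if the set is empty or is its whole part. Afterwards we find the extreme positions of $S$ again in the same way, erase any marks, and reject unless these positions span exactly $|S|$ entries. This is equivalent to the test in Rule 1. So the rules take time $O(m+N)$ altogether, and the detached sets have total size $O(m+N)$.

*Finding split sets.* Call an edge of $H$ *cut* if its ends lie in different parts. Every upper set is connected in $H$, so it is split exactly when it contains a cut edge.

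Keep doubly linked adjacency lists of the uncut edges. After detaching $D$, scan the uncut edges at the members of $D$. The edges that leave $D$ are exactly the newly cut edges, and we delete them. Fewer than $|D|$ other edges are scanned, because $H$ is a tree. So all scans together take time $O(m+N)$.

For each voter $v$, maintain the least index $s_v$ of a split upper set, initially $\infty$. When $e$ is cut, set $s_v:=\min(s_v,j)$ for every $(v,j)\in\Lambda(e)$. These lists have total length at most $N$, and each is read at most once. Rule 1 applies to $v$ exactly when $s_v$ is at most its largest unfinished index. So a list of the voters to which it applies can be maintained in constant time per update.

Finally, given the output axis, running minima and maxima along each ballot give the endpoints of all upper sets in time $O(N)$. Lemma 11 then gives the PQ-tree. ∎

### 3.3 Unsorted Ballots

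We now show that a consistent profile can be sorted in time $O(N+m\log m)$. The main step is that a ballot takes more than linear time only if it rules out most of the remaining axes.

**Lemma 13.** *Let $T$ be a PQ-tree on $q$ candidates, and let $v$ be a weak order on them that is accessible by comparisons. Let $\mathcal A$ be the set of orderings represented by $T$ on which $v$ has no v-valley. There is an algorithm with the following behavior. If $\mathcal A\neq\emptyset$, it sorts $v$ and computes the PQ-tree of $\mathcal A$ in time*
$$O\!\left(q+\log\frac{|T|}{|\mathcal A|}\right).$$
*If $\mathcal A=\emptyset$, it reports this in time $O(q\log q)$.*

**Proof.** Let $u$ be a utility function for $v$. We only ever compare its values. Find a most preferred candidate $t$, and call the nodes that contain $t$ the *spine*. For each node $y$, compute the greatest and least values $\mathrm{hi}(y)$ and $\mathrm{lo}(y)$ of $u$ on $y$. The *key* of $y$ is $(\mathrm{hi}(y),\mathrm{lo}(y))$, and keys are compared lexicographically. All of this takes time $O(q)$.

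Let $A\in\mathcal A$. A node off the spine is an interval of $A$ on one side of $t$, and $u$ does not increase as we move away from $t$. This gives the following property.

> $(\ast)$ Let $y,y'$ be siblings off the spine that lie on the same side of $t$ in $A$, with $y$ nearer to $t$. Then $\mathrm{lo}(y)\ge\mathrm{hi}(y')$. So the key of $y$ is at least that of $y'$, with equality only if $u$ is constant on $y\cup y'$.

*Sorting children.* At each internal node, sort the children off the spine by nonincreasing key. At a Q-node these children form at most two runs, separated by the spine child if there is one. By $(\ast)$, the keys in each run are monotone. We reject if they are not, and otherwise we merge the runs in linear time.

At a P-node, suppose that there are $k$ such children, and that their distinct keys have multiplicities $k_1,\dots,k_r$. Use the multiset sorting method of Munro and Spira [17]: find the median key in linear time, set aside the children with that key, and recurse on the smaller and the larger keys. A key of multiplicity $k_i$ survives at most $1+\log(k/k_i)$ levels. Since $k!\ge(k/e)^k$ and $k_i!\le k_i^{k_i}$, the time is
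$$O\Big(k+\sum_i k_i\log\frac{k}{k_i}\Big)=O\Big(k+\log\frac{k!}{k_1!\cdots k_r!}\Big).\tag{1}$$

The tree $T$ allows at least $k!$ orders of the children of this node. The members of $\mathcal A$ use at most $2^k k_1!\cdots k_r!$ of them. Indeed, once we know which of the $k$ children lie to the left of $t$, property $(\ast)$ fixes the order except among children with equal keys.

Choices at different nodes of $T$ are independent, and the numbers $k$ sum to less than $2q$. So if $\mathcal A\ne\emptyset$, then
$$\sum_{\text{P-nodes}}\log\frac{k!}{k_1!\cdots k_r!}\ \le\ 2q+\log\frac{|T|}{|\mathcal A|}.$$
This bounds the sum of (1) as required. In every case that sum is $O(q\log q)$.

*Sorting candidates.* Traverse $T$ depth first. At each node visit the spine child first, if there is one, and then the other children in sorted order. Let $\sigma$ be the resulting sequence of leaves. It begins with $t$.

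Fix $A\in\mathcal A$. We claim that if $a$ and $b$ are on the same side of $t$ in $A$ and $u(a)>u(b)$, then $a$ precedes $b$ in $\sigma$. Note that $a$ lies between $t$ and $b$. Let $y\ni a$ and $y'\ni b$ be children of the lowest common ancestor of $a$ and $b$. The node $y'$ is off the spine, since an interval that contains $t$ and $b$ also contains $a$. If $y$ is on the spine, it is visited first. Otherwise $(\ast)$ shows that its key is strictly greater than that of $y'$. This proves the claim.

It follows that $\sigma$ has no subsequence of three entries with strictly increasing values. Such a subsequence cannot contain $t$, so two of its entries would lie on the same side of $t$.

Split $\sigma$ into two subsequences. The first consists of the entries whose value is at most that of every earlier entry, and the second consists of the rest. The first is nonincreasing. So is the second, since an increasing pair in it would be preceded by a still smaller entry. We reject if the second subsequence is not nonincreasing. Otherwise we merge the two and read off the indifference classes of $v$, in time $O(q)$.

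*Updating the tree.* The upper sets of $v$ are nested, so by Fact 3 the internal nodes of their PQ-tree form a path of P-nodes. We build this tree in time $O(q)$ and intersect it with $T$ using Fact 4. This gives the tree of $\mathcal A$ or shows that $\mathcal A$ is empty. ∎

Start with the tree of all $m!$ axes and apply Lemma 13 to each voter in turn. The logarithms telescope, and the total time is $O(nm+m\log m)$. To replace $nm$ by $N$, we handle each ballot within a set of candidates not much larger than its list. We use the familiar device of two shifted grids.

**Construction 14.** Find an axis on which every list $L_v$ is an interval, and reject if there is none. This takes time $O(m+N)$ by Theorem 12, with each list treated as a single class. Identify the candidates with their positions $0,\dots,m-1$ on this axis.

Let $g$ be the least integer with $3^{g-1}\ge m$. The two *shifts* are $s=0$ and $s=(3^g-1)/2$. For $0\le h\le g$, the *windows* of shift $s$ and level $h$ are the classes of candidates $x$ with the same value of $\lfloor(x+s)/3^h\rfloor$. A window of level $h\ge1$ is the disjoint union of at most three windows of the same shift and level $h-1$, which we call its *children*.

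For each voter $v$, let $h\ge1$ be least with $|L_v|\le3^{h-1}$. Assign $v$ to a window of level $h$ that contains $L_v$.

Such a window exists. The second shift is congruent to $(3^h-1)/2$ modulo $3^h$. So window boundaries of the two shifts at level $h$ are at least $(3^h-1)/2\ge3^{h-1}$ apart, and $L_v$ cannot cross one of each. The chosen window has at most $3^h<9|L_v|$ candidates.

**Theorem 15.** *For unsorted ballots, $\exists$-single-peaked consistency can be decided in time $O(N+m\log m)$. If the profile is consistent, the sorted ballots and the PQ-tree of all valid axes are found within the same time.*

**Proof.** Apply Construction 14. Each $L_v$ is an upper set, so a rejection there is correct. Let $\star$ be a new candidate that no voter lists.

For each shift, process the windows by increasing level. For a window $I$, consider the upper sets of all voters assigned to $I$ or to a descendant of $I$. We compute the PQ-tree $T_I$ of this family on the ground set $I\cup\{\star\}$.

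We first build the tree $T_I^-$ that accounts only for proper descendants. At level zero it is a P-node with two leaves. At higher levels, consider the trees $T_J$ of the children $J$ of $I$. No upper set contains $\star$, so by Fact 3 the root of each $T_J$ is a P-node with $\star$ as a child. Upper sets from different children are disjoint. So, again by Fact 3, we obtain $T_I^-$ by identifying these roots and keeping one copy of $\star$. This takes time $O(|I|)$.

An ordering of $I\cup\{\star\}$ is determined by its restrictions to the sets $J\cup\{\star\}$, together with the word that records which child each successive member of $I$ comes from. Hence
$$|T_I^-|\le3^{|I|}\prod_J|T_J|.\tag{2}$$

Starting from $T_I^-$, apply Lemma 13 to each voter assigned to $I$, viewed as a weak order on $I\cup\{\star\}$. After we mark $L_v$, each comparison in this order takes constant time. The resulting tree is $T_I$.

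If some application reports failure, we reject. This is correct, because a valid axis restricted to $I$ and followed by $\star$ would satisfy all the constraints in question. A failure happens at most once and costs $O(m\log m)$.

The windows have total size $O(gm)$. The terms $q$ in Lemma 13 sum to $O(N)$. By (2), the logarithmic terms for one shift sum to
$$\sum_I\big(\log|T_I^-|-\log|T_I|\big)\ \le\ m+gm\log3\ =\ O(m\log m).$$
If we stop early, the same bound applies to the windows reached so far, with the current tree in place of $T_I$ for the last one.

If no application fails, then every ballot has been sorted, and we finish with Theorem 12. ∎

### 3.4 Single-Plateaued and Single-Peaked Consistency

Fitzsimmons [9] handles the stricter variants by adding rows to his matrix. We express the same constraints through additional voters, so that our algorithms apply unchanged.

Given a weak order $v$, fix any ordering of the candidates. Obtain $v'$ by using this ordering to break all ties *outside the top class*. Obtain $v''$ in the same way from the reverse ordering.

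**Lemma 16.** *The order $v$ is single-plateaued with respect to $A$ if and only if both $v'$ and $v''$ are $\exists$-single-peaked with respect to $A$.*

**Proof.** The orders $v'$ and $v''$ keep the top class and all strict comparisons of $v$. This gives the forward direction.

For the converse, the common top class is an interval of $A$. Let $b$ and $c$ lie outside this interval on the same side, with $b$ nearer to it. Neither $v'$ nor $v''$ has $c>b$. If $v$ had $c>b$ or $c\sim b$, then at least one of them would. So $v$ has $b>c$. ∎

**Theorem 17.** *Single-plateaued consistency and single-peaked consistency can each be decided in time $O(m+N)$ for sorted ballots, and in time $O(N+m\log m)$ for unsorted ballots. If the profile is consistent, the PQ-tree of all consistent axes is found within the same time.*

**Proof.** Reject if some voter leaves three or more candidates unlisted, since two of these tied candidates would lie on the same side of its plateau. Otherwise $m\le|L_v|+2\le3|L_v|$ for every $v$. Extend each ballot to list all of $C$, and replace $v$ by $v'$ and $v''$, breaking ties by position in the list. The new ballots have total length at most $6N$.

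Sorted ballots for $v'$ and $v''$ can be written down in time $O(m)$. For an unsorted ballot, we first find a most preferred candidate in time $O(m)$. Each comparison in $v'$ or $v''$ then takes constant time. Lemma 16 and Theorems 12 and 15 give the result for single-plateaued preferences.

For single-peaked preferences, we also reject if some voter has more than one most preferred candidate. This test takes time $O(N)$. ∎

The bounds for sorted ballots are linear in the size of the input. We now show that the additional term for unsorted ballots is necessary, even if no axis has to be output.

**Theorem 18.** *Let $n\ge2$ and $m\ge4$. For each of the three variants, every deterministic algorithm that decides consistency of $n$ complete unsorted ballots makes $\Omega(nm+m\log m)$ comparisons in the worst case.*

**Proof.** We use total orders, for which the three variants coincide. Present every list in one fixed order. Fix two candidates $a$ and $b$, and let $\pi$ be a total order with $a$ first and $b$ last. Give $n-1$ voters the order $\pi$, and give the remaining voter its reverse. This profile is consistent.

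We claim that, for every voter, the algorithm compares each of the $m-3$ pairs that are adjacent in $\pi$ and avoid $a$ and $b$. Suppose that it omits such a pair for some voter, and swap the pair in that voter alone. No answer seen by the algorithm changes.

Consider the altered voter and an unaltered voter who originally had the opposite order. One ranks $a$ last and the other ranks $b$ last, so $a$ and $b$ are the ends of any valid axis. Each of the two voters then has its peak at an end and is monotone along the axis. So their orders are reverses of each other, which is false after the swap. The algorithm would thus accept an inconsistent profile. This proves the claim.

Hence the algorithm makes at least $n(m-3)$ comparisons. Moreover, their answers determine $\pi$, so its decision tree has at least $(m-2)!$ leaves. The depth of that tree is therefore at least $\log_3((m-2)!)$. ∎

### 3.5 Consistency on a Circle

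Tucker [23] reduced circular orderings to linear ones by complementing the sets that contain a fixed element. Choosing a least frequent element keeps the instance sparse [5]. This reduction can be carried out on ballots without writing down their upper sets.

**Theorem 19.** *Let $m\ge3$. One can decide whether $V$ is $\exists$-single-peaked on a circle, and find a supporting cycle if it is, in time $O(m+N)$ for sorted ballots and $O(N+m\log m)$ for unsorted ballots.*

**Proof.** Choose a candidate $z$ that is listed by at most $N/m$ voters. We form a profile on $C\setminus\{z\}$. Keep each ballot that does not list $z$. Replace each other ballot by the following two, discarding any that is empty.

- The first lists the candidates strictly better than $z$, in their original order of preference.
- The second lists the candidates strictly worse than $z$, including those previously unlisted, in reverse order of preference.

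The new ballots have total length at most $N+m\cdot N/m=2N$. They can be produced in time $O(m+N)$ in either input format.

The new upper sets are the old upper sets that avoid $z$, together with the nonempty complements of those that contain $z$. A nonempty proper subset of a cycle is connected exactly when its complement is. A set that avoids $z$ is connected exactly when it is an interval of the path obtained by deleting $z$. So the supporting cycles of $V$ are obtained by joining $z$ to both ends of a valid axis of the new profile. Now apply Theorem 12 or Theorem 15. ∎

## 4 Conclusions and Future Work

For all three variants of single-peakedness, consistency of sorted ballots can be decided in linear time, even with ties and omitted candidates. For unsorted ballots, the additional cost for the whole profile is of the same order as sorting a single complete ballot, and deterministic comparison algorithms cannot avoid it. In both cases we obtain all consistent axes.

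Our algorithm for trees needs sorted ballots, and we leave open whether time $O(N+m\log m)$ suffices for unsorted ones. It would also be useful to find, within the same time bounds, a minimal inconsistent subprofile whenever there is no axis. For 0-1 matrices, a minimal obstruction to the consecutive ones property can be found in linear time [13].
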